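\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xtest}{\x^{\mathrm{test}}}
\newcommand{\mt}{m_{\mathrm{try}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hF}{\hat{\mathcal{F}}_\epsilon}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sS}{\mathscr{S}}
\DeclareMathOperator{\DWP}{DWP}
\DeclareMathOperator{\PP}{PP}
\DeclareMathOperator{\sign}{sign}
\newcommand{\eD}{\eta_{\mathrm{DWP}}}
\newcommand{\eP}{\eta_{\mathrm{PP}}}

\title{\textbf{A Short Proof of the Recovery of Local Signed Interactions
from Random Forest}}
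\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local importance methods explain a single prediction of a Random Forest (RF) by
naming the features, and the groups of features, that are responsible for it.
Few of them are known to find the right groups. Vuk, Ihlo and Behr proved that
their method LocalLSSFind does so under a Locally Spiky Sparse (LSS) model. Their
proof rests on the global recovery theorem of Behr, Wang, Li and Yu and on several
results from its supplement. We give a short proof of the whole statement, global
part included, in which the only result quoted is Hoeffding's inequality. On one
event for the data, all trees obey two deterministic rules. Global and local
prevalence are then both success probabilities of a walk down the tree, and one
lemma about such walks controls both. The argument also gives an exponential bound
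on the error probability, allows a wider range of thresholds, and needs no
assumption on the depth of the trees.
\end{abstract}

\section{Introduction}

Whoever acts on a prediction for an individual wants to know which variables
produced it, whether their values were too high or too low, and which of them
mattered only in combination. For a Random Forest (RF) \cite{breiman}, a natural
place to look is the decision paths of the trees. The method LocalLSSFind of Vuk,
Ihlo and Behr \cite{VIB} first finds sets of signed features that often occur
together on a random path. It then keeps those that also occur often on the path of
a given test point. The main theorem of \cite{VIB} says that, under a Locally Spiky
Sparse (LSS) model, the output is asymptotically the collection of true
interactions that are active at the test point.

In this paper, we prove that theorem from first principles and with its original
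constants. Three observations make the proof short.
\begin{enumerate}
\item A split with impurity decrease at least $\epsilon$ can occur only at bounded
depth. One explicit inequality and an induction on the depth therefore describe all
such splits, in all trees at once. No limits or remainder terms appear after this
step.
\item The rescaled global prevalence of a signed set is \emph{exactly} the
probability that a walk steered by this set collects it. The local prevalence is
the same probability for a walk steered by the test point. Thus the local theorem
does not need a separate global theory.
\item If $r\ge1$ useful features remain on a walk, then $2^{r-1}$ is at least
halved in the next step with probability bounded away from zero. This gives the
dependence on $\epsilon$ in one line.
\end{enumerate}

\subsection{Related work}

The search for interactions along decision paths that is studied here goes back to
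iterative RFs \cite{basu} and their signed version \cite{kumbier}. Behr, Wang, Li
and Yu \cite{BWLY} introduced the depth-weighted prevalence and proved that it
recovers the interactions of an LSS model globally. That paper and \cite{VIB} are
the closest earlier work, and together they form the only earlier proof of the local
theorem that we know of.

The argument in \cite{VIB} invokes Theorem~3 of \cite{BWLY}, as well as
Propositions~S6 and~S13, Lemma~S11 and the proof of Theorem~S3 from the supplement
of \cite{BWLY}. It compares the features observed on a path with an oracle set and
tracks several conditional error probabilities, one of them through an additional
limit $\epsilon\to0$. We use none of these results. We do use ideas from
\cite{BWLY}: desirable features and their exhaustion along a path, the uniform
comparison of empirical and population impurity decreases, and the use of an
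unfavorable root split to exclude false candidates. The last idea also appears in
\cite{VIB}. Our identity \eqref{eq:steer} is an exact form of the coin-flip
reasoning behind the bound $\DWP_\epsilon(S^\pm)\le2^{-|S^\pm|}$ of \cite{BWLY}.

Uniform concentration of impurity decreases is a standard tool. Bounds much sharper
than ours are given in \cite{MW,XCT}; we include a crude version, proved by the
classical grid argument. In a different direction, \cite{SPS} model the splits along
one branch of a population tree as a Markov chain. This is close in spirit to our
walks, but concerns tree complexity and variable importance in linear models.

\subsection{Paper structure}

Section~\ref{sec:method} recalls the algorithm and Section~\ref{sec:model} the
assumptions. Section~\ref{sec:main} states the theorem and deduces it from three
propositions. Section~\ref{sec:disc} is a brief discussion. The appendix proves the
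propositions and the companion theorem on single features.

\section{Methodology}\label{sec:method}

The setting in this section and the next is that of \cite{VIB}. The data are
$\cD=\{(\x_i,y_i)\}_{i=1}^n$ with $\x_i\in[0,1]^p$ and $y_i\in\mathbb{R}$. The test
point is $\xtest=(x_1^*,\dots,x_p^*)\in[0,1]^p$, and $[p]=\{1,\dots,p\}$.

\subsection{Review of RF}

For a box $R$, let $\mu(R)$ be its volume, $\mu_n(R)$ the fraction of the $\x_i$
that lie in it, and $I_n(R)$ the empirical variance of their labels (zero if there
are none). A split $(k,\theta)$ cuts $R$ into a left part
$R^-=R\cap\{x_k\le\theta\}$ and a right part $R^+=R\cap\{x_k>\theta\}$. Its impurity
decrease is
\[
\Delta^n(R,k,\theta)=\mu_n(R)I_n(R)-\mu_n(R^-)I_n(R^-)-\mu_n(R^+)I_n(R^+).
\]
Each node $t$ of a tree $T$ has a box $R_t$. The root has depth $0$ and box
$[0,1]^p$. A node is a leaf if $I_n(R_t)=0$, which includes the case of a single
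observation. At any other node, a set $M_t\subseteq[p]$ of size $\mt$ is drawn
uniformly, independently of everything before. The node is then cut by a split
$(k_t,\theta_t)$ with $k_t\in M_t$ that maximizes the impurity decrease, with ties
broken arbitrarily. We write $\Delta^n(t)=\Delta^n(R_t,k_t,\theta_t)$.

\subsection{LocalLSSFind}

Fix $\epsilon>0$ and call an inner node $t$ \emph{strong} if
$\Delta^n(t)\ge\epsilon$. A root-to-leaf path $\cP$ gives each of its inner nodes a
sign $\sigma_t$, which is $-1$ if the path turns left at $t$ and $+1$ if it turns
right. The path collects the signed features
\[
\hF(\cP)=\{(k_t,\sigma_t): t\text{ is strong and is the first node of $\cP$ that
splits on }k_t\}.
\]
Let $T$ be a random tree. Let $\cP$ be chosen by a fair coin at each node, so that a
path of depth $d$ has probability $2^{-d}$, and let $\cP^*$ be the path of $\xtest$.
The depth-weighted prevalence and the path prevalence of a nonempty set
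$S^\pm\subseteq[p]\times\{-1,+1\}$ are
\[
\DWP_\epsilon(S^\pm)=\P\bigl(S^\pm\subseteq\hF(\cP)\mid\cD\bigr),\qquad
\PP^*_\epsilon(S^\pm)=\P\bigl(S^\pm\subseteq\hF(\cP^*)\mid\cD\bigr).
\]

\paragraph{Algorithm 1 (LocalLSSFind).} Given thresholds $\eD,\eP>0$ and a size
bound $s_{\max}$:
\begin{enumerate}
\item Let $\tilde\sS_G$ consist of all $S^\pm$ with $1\le|S^\pm|\le s_{\max}$ and
$2^{|S^\pm|}\DWP_\epsilon(S^\pm)\ge1-\eD$.
\item Let $\sS_G$ consist of the inclusion-minimal members of $\tilde\sS_G$.
\item Return $\sS_L=\{S^\pm\in\sS_G:\PP^*_\epsilon(S^\pm)\ge1-\eP\}$.
\end{enumerate}

\section{LSS model and assumptions}\label{sec:model}

\subsection{LSS model and local signed interactions}

\begin{definition}[LSS model]
The observations are independent copies of a pair $(X,Y)$ with
\[
\E(Y\mid X)=\beta_0+\sum_{j=1}^J\beta_j\prod_{k\in S_j}\1(X_k\le\gamma_k),
\]
where the sets $S_j\subseteq[p]$ are nonempty, $|\beta_j|>C_\beta$ and
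$C_\gamma<\gamma_k<1-C_\gamma$, for constants $C_\beta>0$ and $C_\gamma\in(0,1/2)$.
The Basic Signed Interactions (BSIs) are the sets $S_j^-=S_j\times\{-1\}$ and, for
those $j$ with $|S_j|=1$, also the sets $S_j\times\{+1\}$.
\end{definition}

As in \cite{BWLY,VIB}, writing all inequalities as $\le$ is only a matter of
notation: for a factor $\1(X_k\ge\gamma_k)$, exchange left and right for feature
$k$. The elements of $\bigcup_jS_j$ are the \emph{signal features}, and all others
are \emph{noise features}. Put $s=|\bigcup_jS_j|$ and $L=\max_j|S_j|$.

\begin{definition}[BSI for $\xtest$]
Suppose that $x_k^*\ne\gamma_k$ for every signal feature $k$, and put
$\sigma_k^*=\sign(x_k^*-\gamma_k)$. A BSI is a BSI for $\xtest$ if all its elements
are of the form $(k,\sigma_k^*)$.
\end{definition}

\subsection{Model assumptions}

\begin{description}
\item[C1] $X$ is uniform on $[0,1]^p$.
\item[C2] $|Y|<1$.
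\item[C3] The sets $S_1,\dots,S_J$ are pairwise disjoint.
\item[C4] As $n\to\infty$, $s$ stays bounded and $\log(p)/n\to0$.
\end{description}
The regression function takes each of the values $\beta_0$ and $\beta_0+\beta_j$ on
a set of positive volume. Hence $C_\beta<|\beta_j|\le2$.

\subsection{Assumptions on the RF tree ensemble}

A split of $R$ is \emph{balanced} if $C_\gamma<\mu(R^-)/\mu(R)<1-C_\gamma$. The
assumptions of \cite{VIB} are:
\begin{description}
\item[A1] The smallest depth of a leaf in any tree tends to infinity in probability.
\item[A2] Every split in every tree is balanced.
\item[A3] $C_mp+(1-C_m)s\le\mt\le(1-C_m)(p-s)$ for a constant $C_m\in(0,1/2)$.
\item[A4] Every tree is grown on all of $\cD$, as described in
Section~\ref{sec:method}.
\end{description}
We shall not need A1. Assumption A2 can be read as a hypothesis on the unrestricted
maximizer, or as a restriction of the maximization to balanced splits. The
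distinction matters because unrestricted splits are in general not balanced
\cite{CKT}. Our proof covers both readings. It uses only that the chosen split is
balanced and is at least as good as every balanced split on a feature in $M_t$.

\section{Main theoretical results}\label{sec:main}

Put
\[
\kappa=\tfrac14C_\beta^2C_\gamma^{2L-1}<1,\qquad
\lambda=\frac{\log(\kappa/\epsilon)}{\log(1/C_\gamma)},
\]
so that $d\le\lambda$ if and only if $\kappa C_\gamma^d\ge\epsilon$. Define
\[
b(\epsilon)=\Bigl(\frac{4\epsilon}{C_\beta^2C_\gamma^{2L-1}}\Bigr)^{C_m^{2s}/\log(1/C_\gamma)}
=e^{-C_m^{2s}\lambda},\qquad
b_0(\epsilon)=2^{s-1}e^{-C_m\lambda/2}.
\]

\begin{theorem}[Consistency of signed interaction importance]\label{thm:main}
Assume the LSS model, C1--C4 and A2--A4. Fix $\epsilon>0$ and a test point with
$C^*:=\min_{k\in\bigcup_jS_j}|x_k^*-\gamma_k|>0$. Suppose that
\begin{equation}\label{eq:old}
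2^sb(\epsilon)<\eD<C_m^s/2\qquad\text{and}\qquad b(\epsilon)<\eP<1,
\end{equation}
or, more generally, that
\begin{equation}\label{eq:new}
b_0(\epsilon)\le\eD<C_m^s/2\qquad\text{and}\qquad b_0(\epsilon)\le\eP<1.
\end{equation}
Then the output $\sS_L$ of LocalLSSFind is the set of BSIs for $\xtest$ of size at
most $s_{\max}$, with probability at least $1-Kp^Ke^{-n/K}$. The constant $K$ depends
only on $\epsilon,C_\beta,C_\gamma,L$ and $C^*$, so this probability tends to one as
$n\to\infty$.
\end{theorem}

The limit statement under \eqref{eq:old} and A1 is Theorem~1 of \cite{VIB}. Both
\eqref{eq:old} and \eqref{eq:new} force $\lambda>0$, which we assume from now on.

The proof rests on three propositions. To state them, we use the desirable features
of \cite{BWLY} in a recursive form.

\begin{definition}[Desirable features]\label{def:U}
At the root, $U(t)$ is the set of all signal features. If $k_t\notin U(t)$, both
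children of $t$ inherit $U(t)$. If $k_t\in U(t)\cap S_j$, the split is called
\emph{desirable}; the left child then receives $U(t)\setminus\{k_t\}$ and the right
child receives $U(t)\setminus S_j$.
\end{definition}

By construction, no node above $t$ splits on a feature in $U(t)$.

\begin{definition}[Regular data]
The data $\cD$ are \emph{regular} if every node $t$ of every tree that can be grown
from $\cD$ obeys the following rules.
\begin{description}
\item[R1] If $t$ is strong, then $k_t\in U(t)$ and $|\theta_t-\gamma_{k_t}|<C^*$.
\item[R2] If $t$ has depth at most $\lambda$ and $U(t)\ne\emptyset$, then $t$ is an
inner node, and it is strong whenever $M_t\cap U(t)\ne\emptyset$.
\end{description}
\end{definition}

The following statements are made under the assumptions of Theorem~\ref{thm:main}.
Only the first involves the randomness of the data.

\begin{proposition}\label{prop:regular}
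The data are regular with probability at least $1-Kp^Ke^{-n/K}$, with $K$ as in
Theorem~\ref{thm:main}.
\end{proposition}

\begin{proposition}\label{prop:global}
Let $\cD$ be regular. If $S^\pm$ is a BSI, then
$2^{|S^\pm|}\DWP_\epsilon(S^\pm)\ge1-b_0(\epsilon)$. If $S^\pm\neq\emptyset$ is not a
union of BSIs, then $2^{|S^\pm|}\DWP_\epsilon(S^\pm)\le1-C_m^s/2$.
\end{proposition}

\begin{proposition}\label{prop:local}
Let $\cD$ be regular and let $S^\pm$ be a BSI. If it is a BSI for $\xtest$, then
$\PP^*_\epsilon(S^\pm)\ge1-b_0(\epsilon)$. Otherwise $\PP^*_\epsilon(S^\pm)=0$.
\end{proposition}

The propositions are proved in Appendix~\ref{app:sample}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that \eqref{eq:old} implies \eqref{eq:new}. Since $C_m<1/2$ and
$s\le4^{s-1}$, we have $sC_m^{2s}\le C_m/2$. Under \eqref{eq:old} also
$b(\epsilon)<1/2$, and therefore
$b_0(\epsilon)\le2^{s-1}b(\epsilon)^s\le b(\epsilon)$.

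Now assume \eqref{eq:new}. By Proposition~\ref{prop:regular}, it suffices to treat
regular data. By Proposition~\ref{prop:global}, $\tilde\sS_G$ contains every BSI of
size at most $s_{\max}$, and each of its members is a union of BSIs. No BSI contains
another, so the minimal members of $\tilde\sS_G$ are exactly the BSIs of size at
most $s_{\max}$. By Proposition~\ref{prop:local}, the last step of the algorithm
keeps exactly those that are BSIs for $\xtest$.
\end{proof}

The same tools cover the variant LocalFeatureLSSFind of \cite{VIB}. It returns the
signed features $(k,\sigma)$ that belong to some member of $\tilde\sS_G$ and satisfy
$\PP^*_\epsilon(\{(k,\sigma)\})\ge1-\eP$.

\begin{theorem}[Consistency of signed feature importance]\label{thm:feature}
In the setting of Theorem~\ref{thm:main}, suppose also that $\eP<C_m^s$. Then, with
probability at least $1-Kp^Ke^{-n/K}$, LocalFeatureLSSFind returns the union of the
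BSIs for $\xtest$ of size at most $s_{\max}$.
\end{theorem}

This gives Theorem~2 of \cite{VIB}, where it is implicit that $s_{\max}$ is at least
the size of every BSI for $\xtest$. The proof is in Appendix~\ref{app:feature}.

\section{Discussion}\label{sec:disc}

The proof separates a statistical fact, that the trees obey R1 and R2, from a
combinatorial fact about walks. It also shows what each half of A3 does. The lower
bound on $\mt$ lets a walk use up the desirable features while the boxes are still
large. The upper bound gives every signal feature a chance to be split at the root,
which exposes false candidates. Condition \eqref{eq:new} is a by-product: the
exponent of $\epsilon$ in $b_0(\epsilon)$ does not depend on $s$, whereas the
exponent in $b(\epsilon)$ is exponentially small in $s$.

The stopping rule enters only in showing that the nodes in R2 are not leaves. For a
different stopping rule, A1 gives this directly with probability tending to one. We
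have not optimized $K$, and the bound is not meant for practical sample sizes.
Independent features, disjoint interactions and balanced splits remain essential to
the argument.

\appendix

\section{Preliminaries}

Put $\nu_n(R)=\frac1n\sum_iy_i\1(\x_i\in R)$ and $\nu(R)=\E[Y\1(X\in R)]$. The
squared labels cancel in the impurity decrease, so that, with $0/0=0$,
\begin{equation}\label{eq:three}
\Delta^n(R,k,\theta)=\frac{\nu_n(R^-)^2}{\mu_n(R^-)}+\frac{\nu_n(R^+)^2}{\mu_n(R^+)}
-\frac{\nu_n(R)^2}{\mu_n(R)}.
\end{equation}
Define $\Delta(R,k,\theta)$ by the same formula with $\nu,\mu$ in place of
$\nu_n,\mu_n$. Let $\sR_d$ be the family of boxes cut out of $[0,1]^p$ by at most $d$
inequalities of the form $x_k\le\theta$ or $x_k>\theta$, with $\theta\in[0,1]$.

We use Hoeffding's inequality \cite{hoeffding} in the following form. The average of
$n$ i.i.d.\ variables with values in $[-1,1]$ differs from its mean by more than
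$z>0$ with probability at most $2e^{-nz^2/2}$.

\begin{lemma}\label{lem:conc}
Let $H\ge2$ be an integer and let $\rho>0$. There is $K=K(H,\rho)$ such that, with
probability at least $1-Kp^Ke^{-n/K}$, we have $|\mu_n-\mu|\le\rho$ on $\sR_H$, and
$|\Delta^n-\Delta|\le\rho$ for all splits of all boxes in $\sR_{H-1}$.
\end{lemma}

\begin{proof}
Let $N=\lceil9(3H+1)/\rho\rceil$. A \emph{grid box} is a member of $\sR_H$ whose
thresholds are multiples of $1/N$. There are at most $(2p(N+1))^H$ of them. Hence,
outside an event of probability at most $4(2p(N+1))^He^{-n/(2N^2)}$, both
$|\mu_n-\mu|$ and $|\nu_n-\nu|$ are at most $1/N$ on every grid box.

Rounding the thresholds of $R\in\sR_H$ up to the grid changes $R$ only within at
most $H$ slabs $\{(i-1)/N<x_k\le i/N\}$. Each slab is a grid box, so it has $\mu=1/N$
and $\mu_n\le2/N$. As $|Y|<1$, rounding changes $\mu,\nu$ by at most $H/N$ and
$\mu_n,\nu_n$ by at most $2H/N$. Thus $|\mu_n-\mu|$ and $|\nu_n-\nu|$ are at most
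$(3H+1)/N\le\rho/9$ on all of $\sR_H$.

On the convex set $\{(v,w):|v|\le w\}$, the function $v^2/w$ is continuous, and away
from the origin its partial derivatives are bounded in absolute value by $2$ and
$1$. So each of the three terms in \eqref{eq:three} is within $\rho/3$ of its
population version.
\end{proof}

\section{The Population Case}

For a box $R$ of positive volume and a signal feature $\ell$, put
$a_\ell=\P(X_\ell\le\gamma_\ell\mid X\in R)$. Let $G_k=0$ if $k$ is a noise feature,
and let
\begin{equation}\label{eq:G}
G_k=\mu(R)\,\beta_j^2\,a_k(1-a_k)\prod_{\ell\in S_j\setminus\{k\}}a_\ell^2
\qquad\text{if }k\in S_j.
\end{equation}

\begin{lemma}\label{lem:pop}
Let $(k,\theta)$ be a split of $R$ with $u=\mu(R^-)/\mu(R)\in(0,1)$. If $k$ is a
noise feature, then $\Delta(R,k,\theta)=0$. Otherwise
\[
\Delta(R,k,\theta)\le G_k\,(1-|u-a_k|),\qquad\text{with equality if }u=a_k.
\]
\end{lemma}

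\begin{proof}
With $m^\pm=\E(Y\mid X\in R^\pm)$, the definition of $\Delta$ gives
$\Delta=\mu(R)\,u(1-u)(m^--m^+)^2$. The coordinates of $X$ are independent on a box,
and the split affects only the law of $X_k$. So $m^-=m^+$ for a noise feature. For
$k\in S_j$, only the $j$th term of the model contributes to $m^--m^+$, by C3. Write
$a=a_k$. The conditional probabilities of $X_k\le\gamma_k$ on $R^-$ and $R^+$ are
$\min(u,a)/u$ and $(a-\min(u,a))/(1-u)$. Hence
\[
\Delta=\mu(R)\,\beta_j^2\,g(u,a)\prod_{\ell\in S_j\setminus\{k\}}a_\ell^2,
\qquad g(u,a)=\frac{(\min(u,a)-ua)^2}{u(1-u)}.
\]
For $u\le a$,
\[
g(u,a)=\frac{u(1-a)^2}{1-u}\le u(1-a)\le a(1-a)\bigl(1-(a-u)\bigr),
\]
with equality throughout if $u=a$. The case $u\ge a$ follows from
$g(u,a)=g(1-u,1-a)$.
\end{proof}

\section{The Finite Sample Case}\label{app:sample}

\subsection*{Proof of Proposition~\ref{prop:regular}}

Let $H\ge2$ be the least integer with $(1-C_\gamma)^H\le\epsilon/2$, and put
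\[
\tau=\kappa C_\gamma^H,\qquad\delta=\tfrac15\min(\tau,C^*),\qquad\rho=\tau\delta.
\]
Then $\rho<\delta<\tau<\epsilon/2$, and in particular $\lambda<H$. We show that the
data are regular on the event of Lemma~\ref{lem:conc}. Fix any tree. By A2, a node
$t$ of depth $d$ has $R_t\in\sR_d$ and $C_\gamma^d\le\mu(R_t)\le(1-C_\gamma)^d$.

No node $t$ of depth at least $H$ is strong. Indeed, $I_n\le1$ and $R_t$ lies in a
box of depth $H$, so $\Delta^n(t)\le\mu_n(R_t)\le\epsilon/2+\rho<\epsilon$.

For the depths $d<H$ we prove by induction that
\begin{equation}\label{eq:acc}
|\theta_t-\gamma_{k_t}|\le\delta\quad\text{for every desirable split,}
\end{equation}
and obtain R1 and R2 along the way. Let $t$ have depth $d<H$, write $R=R_t$, and
assume \eqref{eq:acc} at all nodes above $t$. Suppose that the path to $t$ passes a
desirable split on $\ell$. After a left turn there,
$R\subseteq\{x_\ell\le\gamma_\ell+\delta\}$, and after a right turn,
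$R\subseteq\{x_\ell>\gamma_\ell-\delta\}$. Therefore
\begin{equation}\label{eq:turn}
\mu(R)(1-a_\ell)\le\delta\ \text{ after a left turn},\qquad
\mu(R)\,a_\ell\le\delta\ \text{ after a right turn}.
\end{equation}

\emph{Features $k\notin U(t)$.} If $k\in S_j$, then $k$ was removed from $U$ at a
desirable split, either by a left turn on $k$ or by a right turn on some
$\ell\in S_j$. In both cases \eqref{eq:G}, \eqref{eq:turn} and $\beta_j^2\le4$ give
$G_k\le4\delta$. For a noise feature, $G_k=0$. By Lemmas~\ref{lem:conc}
and~\ref{lem:pop}, every balanced split on $k$ satisfies
\begin{equation}\label{eq:small}
\Delta^n(R,k,\theta)\le4\delta+\rho<\tau.
\end{equation}

\emph{Features $k\in U(t)$.} Let $k\in S_j$. Each $\ell\in S_j$ is either still in
$U(t)$ or was removed by a left turn on $\ell$, since a right turn would have removed
$k$ too. In the first case $\ell$ has not been split, so $a_\ell=\gamma_\ell$. In the
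second case $1-a_\ell\le\delta/\mu(R)\le1/5$. Thus $a_\ell>C_\gamma$ for all
$\ell\in S_j$, and $a_k(1-a_k)=\gamma_k(1-\gamma_k)\ge C_\gamma/2$. It follows that
$G_k\ge2\kappa C_\gamma^d>2\tau$. The $k$th side of $R$ is $[0,1]$, so $u=\theta$ in
Lemma~\ref{lem:pop}. In particular, the split $(k,\gamma_k)$ is balanced, and
\begin{equation}\label{eq:large}
\Delta^n(R,k,\gamma_k)\ge G_k-\rho\ge\kappa C_\gamma^d>\tau.
\end{equation}

\emph{The chosen split.} If $k=k_t\in U(t)$, comparing the chosen split with
$(k,\gamma_k)$ gives
\[
G_k-\rho\le\Delta^n(t)\le G_k\bigl(1-|\theta_t-\gamma_k|\bigr)+\rho.
\]
Hence $|\theta_t-\gamma_k|\le2\rho/G_k\le\rho/\tau=\delta$, which completes the
induction.

Rule R1 now follows from \eqref{eq:small} and \eqref{eq:acc}, since $\tau<\epsilon$
and $\delta<C^*$. For R2, let $d\le\lambda$ and $k\in U(t)$. By \eqref{eq:large}, the
balanced split $(k,\gamma_k)$ has impurity decrease at least
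$\kappa C_\gamma^d\ge\epsilon$. So $I_n(R)>0$ and $t$ is an inner node, and $t$ is
strong if $k\in M_t$. \qed

\subsection*{Walks}

From now on the data are fixed and regular, and all probabilities are conditional on
them. By R1, a strong node is the first node on its path that splits on its feature.
So each feature is split at no more than one strong node of a path, and
\[
\hF(\cP)=\{(k_t,\sigma_t):t\text{ is a strong node of }\cP\}.
\]

A \emph{walk} is a random root-to-leaf path $\cW$ in the random tree whose turn at
each node $t$ is determined by $(R_t,k_t,\theta_t)$ and a fresh fair coin. A walk
does not look ahead, so when it arrives at an inner node $t$, the set $M_t$ is
uniform and independent of its history. A walk \emph{follows} $S^\pm$ if, for each
$(k,\sigma)\in S^\pm$, it turns in direction $\sigma$ whenever it meets a strong node
that splits on $k$.

\begin{lemma}\label{lem:walk}
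\textup{(i)} If $\cW$ follows a BSI $S^\pm$, then
$\P(S^\pm\subseteq\hF(\cW))\ge1-b_0(\epsilon)$.

\textup{(ii)} Let $\ell\in S_j$. With probability at least $C_m^s$, the root is
strong and splits on $\ell$. In that case, a path that turns right at the root
collects no feature of $S_j\setminus\{\ell\}$, with either sign.
\end{lemma}

\begin{proof}
(i) Let $t_0,t_1,\dots$ be the nodes of $\cW$, with the leaf repeated once it is
reached. Put $V_d=2^{|U(t_d)|-1}$ if $U(t_d)\ne\emptyset$, and $V_d=0$ otherwise.
This sequence never increases. Let $d\le\lambda$ and $V_d>0$. By R2, $t_d$ is an
inner node. Given the history, $M_{t_d}$ meets $U(t_d)$ with probability at least
$\mt/p\ge C_m$. When it does, $t_d$ is strong by R2, its split is desirable by R1,
and $V_{d+1}\le V_d/2$. Thus $\E V_{d+1}\le(1-C_m/2)\,\E V_d$ for $d\le\lambda$. With
$h=\lfloor\lambda\rfloor+1$, we get
\[
\P\bigl(U(t_h)\ne\emptyset\bigr)\le\E V_h\le2^{s-1}(1-C_m/2)^h\le b_0(\epsilon).
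\]

Suppose that $U(t_h)=\emptyset$. Then every desirable split on $\cW$ has depth at
most $\lambda$. It is strong by R2, because its feature lies in $M_t\cap U(t)$. If
$S^\pm=S_j^-$, the walk therefore turns left at every desirable split on $S_j$. So
each $k\in S_j$ leaves $U$ at a split on $k$ itself, where $(k,-1)$ is collected. If
$S^\pm=\{(k,+1)\}$ with $S_j=\{k\}$, then again $k$ can leave $U$ only at a split on
$k$, where $(k,+1)$ is collected.

(ii) By R2 and R1, the root is strong and splits on $\ell$ whenever $\ell$ is the
only signal feature drawn there. By A3, this has probability
\[
\frac{\mt}{p}\prod_{i=1}^{s-1}\Bigl(1-\frac{\mt-1}{p-i}\Bigr)
\ge\frac{\mt}{p}\Bigl(1-\frac{\mt}{p-s}\Bigr)^{s-1}\ge C_m^s.
\]
A right turn removes all of $S_j$ from $U$, so by R1 no later split on $S_j$ is
strong.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:global}}

If $S^\pm$ contains a noise feature, or both signs of one feature, then it is not a
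BSI, and $\DWP_\epsilon(S^\pm)=0$ by R1. Otherwise, let $\cW$ be the walk that
follows $S^\pm$ and uses its fair coin at all other nodes. Fix a tree and a path of
depth $d$ that collects $S^\pm$. Exactly $|S^\pm|$ of its nodes are strong nodes
that split on a feature of $S^\pm$, and at each of them the path takes the prescribed
turn. So $\cW$ takes this path with probability $2^{|S^\pm|}\cdot2^{-d}$. Summing
over such paths and averaging over the tree gives
\begin{equation}\label{eq:steer}
2^{|S^\pm|}\DWP_\epsilon(S^\pm)=\P\bigl(S^\pm\subseteq\hF(\cW)\bigr).
\end{equation}
For a BSI, the claim is now Lemma~\ref{lem:walk}(i).

If $S^\pm$ is not a union of BSIs, there is a $j$ such that
$S^\pm\cap(S_j\times\{-1,+1\})$ is neither empty nor a BSI. Then $|S_j|\ge2$, and the
sets
\[
A=\{k\in S_j:k\text{ occurs in }S^\pm\},\qquad
B=\{\ell\in S_j:(\ell,-1)\notin S^\pm\}
\]
are nonempty and cover $S_j$. So we can choose $k\in A$ and $\ell\in B$ with
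$k\ne\ell$. Given a strong root split on $\ell$, the walk turns right with
probability $1/2$ or $1$. By Lemma~\ref{lem:walk}(ii), it fails to collect $k$ with
probability at least $C_m^s/2$. Hence \eqref{eq:steer} is at most $1-C_m^s/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:local}}

The path $\cP^*$ is a walk that ignores its coins. At a strong node $t$ that splits
on $k$, rule R1 gives $|\theta_t-\gamma_k|<C^*\le|x_k^*-\gamma_k|$, so $\cP^*$ turns
in direction $\sigma_k^*$. Hence $\cP^*$ follows every BSI for $\xtest$, and
Lemma~\ref{lem:walk}(i) gives the first claim. Any other BSI contains an element
$(k,-\sigma_k^*)$, which $\cP^*$ never collects. \qed

\section{Importance Measures for Single Signed Features}\label{app:feature}

\subsection*{Proof of Theorem~\ref{thm:feature}}

Let $\cD$ be regular. By the proof of Theorem~\ref{thm:main}, $(k,\sigma)$ belongs to
a member of $\tilde\sS_G$ if and only if it belongs to a BSI $S^\pm$ of size at most
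$s_{\max}$. If $S^\pm$ is a BSI for $\xtest$, Proposition~\ref{prop:local} gives
\[
\PP^*_\epsilon(\{(k,\sigma)\})\ge\PP^*_\epsilon(S^\pm)\ge1-\eP.
\]
Otherwise $S^\pm$ contains some $(\ell,-\sigma_\ell^*)$. If $\ell=k$, then $\cP^*$
never collects $(k,\sigma)$. If $\ell\ne k$, then $S^\pm=S_j^-$ for some $j$, and
$\sigma_\ell^*=+1$. So $\cP^*$ turns right at a strong root split on $\ell$, and
Lemma~\ref{lem:walk}(ii) gives
$\PP^*_\epsilon(\{(k,\sigma)\})\le1-C_m^s<1-\eP$. \qed

\end{document}
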